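\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\prefix}{\sqsubseteq}
\newcommand{\dimfs}{\mathrm{dim}_\mathrm{FS}}
\newcommand{\Dimfs}{\mathrm{Dim}_\mathrm{FS}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{{\bf A Divergence Interval for Normality\\ and Finite-State Sources}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The finite-state dimensions $\dimfs^\beta(S)$ and $\Dimfs^\beta(S)$ measure how well a finite-state gambler can bet on a sequence $S$ when a probability measure $\beta$ sets the odds. For positive product measures $\alpha$ and $\beta$, Lutz's divergence formula gives these dimensions one and the same value on all $\alpha$-normal sequences. This paper asks what happens when the odds, like the bets, come from a finite-state device. Let $\beta$ be an irreducible, stationary hidden Markov measure, and let $\alpha$ be an ergodic measure with the same support and with entropy rate $\CH(\alpha)>0$. We prove that every $\alpha$-normal sequence $R$ in this support satisfies
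\[
\frac{\CH(\alpha)}{\CH(\alpha)+\D^*(\alpha||\beta)}\le \dimfs^\beta(R)\le\Dimfs^\beta(R)\le\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha||\beta)},
\]
and that every pair of values allowed by these inequalities is attained. Here $\D$ is the Kullback-Leibler divergence rate, and $\D^*$ is a second divergence. When $\beta$ has full support, $\D^*(\alpha||\beta)$ is the limit of the divergence rates of the Markov approximations of $\alpha$. For $\beta$ of positive entropy rate, we also prove that the Schnorr-Stimm gambling characterization of normality holds on the support of $\beta$ if and only if some string makes past and future independent up to a bounded factor. This condition can fail with two hidden states, and deciding it for rational transition probabilities is PSPACE-complete.
\end{abstract}

\section{Introduction}\label{se:1}

A sequence $S$ over a finite alphabet is {\it normal} with respect to a probability measure $\beta$, or $\beta$-{\it normal}, if each string $w$ occurs in $S$ with limiting frequency $\beta(w)$. Normality is regarded as the finite-state form of randomness because of a theorem of Schnorr and Stimm \cite{SS}. In its version for positive product measures $\beta$ (see \cite{BGP,HLMS}), this theorem says that
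\begin{equation}\label{eq:SS}
S\text{ is $\beta$-normal}\iff\text{no finite-state $\beta$-martingale succeeds on }S.
\end{equation}
Finite-state dimension \cite{DLLM} and finite-state strong dimension \cite{AHLM} make the right-hand side quantitative. Following the constructive Billingsley dimensions of \cite{LM}, Lutz \cite{Lutz} introduced versions $\dimfs^\beta(S)$ and $\Dimfs^\beta(S)$ of these dimensions in which $\beta$ sets the odds. He noted that the equivalence
\begin{equation}\label{eq:one}
S\text{ is $\beta$-normal}\iff\dimfs^\beta(S)=1
\end{equation}
extends from the uniform measure \cite{BHV} to product measures, and he proved the {\it divergence formula}
\begin{equation}\label{eq:div}
\dimfs^\beta(R)=\Dimfs^\beta(R)=\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha||\beta)}
\end{equation}
for all positive product measures $\alpha,\beta$ and all $\alpha$-normal sequences $R$. Here $\CH$ is Shannon entropy and $\D$ is Kullback-Leibler divergence.

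In these results the gambler has a finite memory, while the measure that sets the odds has none. In this paper we give it one. We let $\beta$ be generated by an irreducible, stationary {\it finite-state source}, also called a hidden Markov model, and we read $\CH$ and $\D$ as rates per symbol. Do the frequencies of a sequence still determine its finite-state $\beta$-dimensions? If not, which values can these dimensions take?

Our first main theorem answers both questions for every ergodic measure $\alpha$ that has positive entropy rate and the same support as $\beta$. Each $\alpha$-normal sequence $R$ in this support satisfies
\begin{equation}\label{eq:int}
\frac{\CH(\alpha)}{\CH(\alpha)+\D^*(\alpha||\beta)}\le \dimfs^\beta(R)\le\Dimfs^\beta(R)\le\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha||\beta)},
\end{equation}
and every pair of values consistent with \eqref{eq:int} occurs. The quantity $\D^*$ arises because the hidden paths of a source fall into finitely many {\it tracks}. The divergence $\D$ charges a typical sequence for its cheapest track, while $\D^*$ charges it for the average track. When $\beta$ has full support, we show that
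\begin{equation}\label{eq:markov}
\D^*(\alpha||\beta)=\lim_{l\to\infty}\D(\alpha_l||\beta),
\end{equation}
where $\alpha_l$ is the Markov approximation of $\alpha$ of order $l$.

The interval in \eqref{eq:int} can be long even when $\alpha=\beta$. For each $\epsilon>0$ there are a two-state source $\beta$ and a $\beta$-normal sequence $R$ with $\Dimfs^\beta(R)<\epsilon$. A finite-state gambler wins exponentially fast on this sequence, although all its limiting frequencies are correct.

Our second main theorem identifies the sources for which this cannot happen. For a source $\beta$ of positive entropy rate, and for sequences in its support, it shows that \eqref{eq:SS}, \eqref{eq:one}, and the validity of \eqref{eq:div} for all $\alpha$ as above are each equivalent to the existence of a {\it decoupling string}. This is a nonempty string $u$ with $\beta(u)>0$ such that
\begin{equation}\label{eq:dec}
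K^{-1}\beta(xu)\beta(uy)\le\beta(xuy)\le K\beta(xu)\beta(uy)
\end{equation}
for some constant $K$ and all strings $x,y$. The theorem also gives an equivalent condition on the states of the source. Our third main theorem says that deciding this condition for a rational source is PSPACE-complete.

Earlier work has extended \eqref{eq:SS} in other directions. Huang, Lutz, Mayordomo, and Stull \cite{HLMS} express the gambler's rates of gain and loss by divergences. Bienvenu, Gimbert, and Pulari \cite{BGP} and Bienvenu, Cifuentes, and Gimbert \cite{BCG} allow probabilistic gamblers. In all three papers the odds are memoryless. The last of them bounds products of nonnegative matrices from above along normal sequences. Our matrix product is in the denominator of the gambler's capital, so the difficulty is to bound it from below. The closest result of that kind known to us is due to Fan and Wu \cite{FW}, who obtain a growth rate at every generic point when a suitable product is strictly positive. Such a product forces there to be only one track. Darwin and Kiefer \cite{DK} study the almost-sure growth rates of likelihood ratios in general hidden Markov models.

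Tracks are a form of the transition classes of Allahbakhshi and Quas \cite{AQ}, and related structure appears in \cite{PV,BCG}. We prove the version that we need. The idea of lowering a growth rate by rarely exchanging fast and slow directions is familiar from the Ma\~n\'e-Bochi theorem \cite{Bochi}.

Section \ref{se:2} collects definitions and basic facts. Section \ref{se:3} constructs the tracks and proves \eqref{eq:markov}. Sections \ref{se:4}, \ref{se:5}, and \ref{se:6} prove the three main theorems. The proofs of the lemmas are in the appendix.

\section{Preliminaries}\label{se:2}

\subsection{Notation and normality}

Let $\Sigma$ be a finite alphabet. We write $\Sigma^*$ for the set of strings, $\Sigma^\infty$ for the set of infinite sequences, $\lambda$ for the empty string, and $w\prefix S$ when $w$ is a prefix of $S$. Limits as $w\to S$ are taken along the prefixes of $S$. Logarithms are base $2$. For nonnegative quantities, $f\asymp g$ means that $K^{-1}g\le f\le Kg$ for a constant $K$ independent of the strings involved. For matrices this is meant entrywise.

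If $\alpha$ is a probability measure on $\Sigma^\infty$, then $\alpha(w)$ is the probability that a sequence begins with $w$. The {\it language} of $\alpha$ is $L_\alpha=\{w\mid\alpha(w)>0\}$, and its {\it support} $X_\alpha$ is the set of sequences whose prefixes all lie in $L_\alpha$. The measure is {\it positive} if $L_\alpha=\Sigma^*$, and {\it stationary} if it is shift-invariant. Ergodic measures are understood to be stationary.

\begin{definition}
Let $\alpha$ be stationary, and let $\#(x,w)$ be the number of possibly overlapping occurrences of $x$ in $w$.
\begin{enumerate}
\item For strings $w_1,w_2,\dots$, we write $w_n\Rightarrow\alpha$ if $|w_n|\to\infty$ and $\#(x,w_n)/|w_n|\to\alpha(x)$ for every nonempty string $x$.
\item A sequence is $\alpha$-{\it normal} if its prefixes $w_n$ of length $n$ satisfy $w_n\Rightarrow\alpha$.
\end{enumerate}
\end{definition}

For positive product measures this agrees with the block definition used in \cite{Lutz}; see \cite[Theorem 2.9]{BGP}. If $\alpha$ is ergodic, then $\alpha$-almost every sequence is $\alpha$-normal.

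\subsection{Finite-state sources and divergence rates}

\begin{definition}
A {\it finite-state source} consists of a finite set $Q$ of states and nonnegative $Q\times Q$ matrices $M_a$, for $a\in\Sigma$, whose sum is an irreducible stochastic matrix.
\end{definition}

Thus $M_a(p,q)$ is the probability that the source, in state $p$, emits $a$ and moves to $q$. Let $\pi$ be the stationary distribution on $Q$, and write $M_w=M_{a_1}\cdots M_{a_n}$ for $w=a_1\cdots a_n$. The source generates the measures
\[
\beta_p(w)=\sum_{q\in Q}M_w(p,q),\qquad \beta(w)=\sum_{p\in Q}\pi(p)\beta_p(w).
\]
The measure $\beta$ is ergodic, and we use the same letter for the source. A state $p$ {\it can emit} $w$ if $\beta_p(w)>0$. States $p$ and $q$ are {\it distinguishable} if $\beta_p$ and $\beta_q$ are mutually singular. With $\kappa_\beta=1/\min_p\pi(p)$ we have
\begin{equation}\label{eq:sub}
\beta_p(y)\le\kappa_\beta\,\beta(y),\qquad \beta(xy)\le\kappa_\beta\,\beta(x)\beta(y).
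\end{equation}

The {\it self-information} of $w$ is $\I_\beta(w)=\log(1/\beta(w))$. It is $O(|w|+1)$ on $L_\beta$, and it does not increase when $w$ is replaced by a substring. For stationary $\alpha$, the {\it entropy rate} and the {\it cross-entropy rate} are
\[
\CH(\alpha)=\lim_{n\to\infty}\frac1n\sum_{|w|=n}\alpha(w)\log\frac1{\alpha(w)},\qquad
\CC(\alpha,\beta)=\lim_{n\to\infty}\frac1n\sum_{|w|=n}\alpha(w)\I_\beta(w),
\]
where terms with $\alpha(w)=0$ are omitted. The first limit is also an infimum. The second exists in $[0,\infty]$ by \eqref{eq:sub}. The {\it divergence rate} is
\[\D(\alpha||\beta)=\CC(\alpha,\beta)-\CH(\alpha).\]

\begin{lemma}\label{lm:lower}
Let $\alpha$ be stationary, and let $\beta$ be a finite-state source.
\begin{enumerate}[(a)]
\item If $w_n\Rightarrow\alpha$, then $\liminf_n\I_\beta(w_n)/|w_n|\ge\CC(\alpha,\beta)$.
\item $\D(\alpha||\beta)\ge0$, with equality if and only if $\alpha=\beta$.
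\end{enumerate}
\end{lemma}

\begin{definition}
A measure $\alpha$ is {\it admissible} for $\beta$ if $\alpha$ is ergodic, $L_\alpha=L_\beta$, and $\CH(\alpha)>0$.
\end{definition}

If $\alpha$ is admissible, then $0<\CC(\alpha,\beta)<\infty$. Moreover, \eqref{eq:sub} and Kingman's subadditive ergodic theorem \cite{Kingman} give
\begin{equation}\label{eq:king}
\lim_{w\to S}\frac{\I_\beta(w)}{|w|}=\CC(\alpha,\beta)
\end{equation}
for $\alpha$-almost every $S$.

\subsection{Gamblers and finite-state dimensions}

A {\it finite-state gambler} (FSG) $G$ is a deterministic finite automaton with a rational probability measure on $\Sigma$, its {\it bet}, attached to each state. Let $P_G(w)$ be the product of the bets that $G$ places on the successive symbols of $w$, and let $\ell_G(w)=\log(1/P_G(w))$. For $s\ge0$ and $w\in L_\beta$, put
\[
d^{(s)}_{G,\beta}(w)=\frac{P_G(w)}{\beta(w)^s}=2^{s\I_\beta(w)-\ell_G(w)}.
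\]
This function {\it succeeds} on $S\in X_\beta$ if its limit superior as $w\to S$ is infinite, and it {\it succeeds strongly} if its limit inferior is infinite. The functions $d^{(1)}_{G,\beta}$ are the {\it finite-state $\beta$-martingales}.

\begin{definition}
For $S\in X_\beta$, the number $\dimfs^\beta(S)$ is the infimum of those $s$ for which some $d^{(s)}_{G,\beta}$ succeeds on $S$. The number $\Dimfs^\beta(S)$ is defined likewise, using strong success.
\end{definition}

These are the definitions of \cite{Lutz}, applied to a more general measure $\beta$. If $\beta$ is not positive, then money bet on an impossible symbol is lost. Since $L_\beta$ is regular, prohibiting such bets would change nothing below.

\begin{lemma}\label{lm:gambler}
\begin{enumerate}[(a)]
\item For each stationary $\alpha$ and $\epsilon>0$, there is an FSG $G$ such that $\limsup_n\ell_G(w_n)/|w_n|\le\CH(\alpha)+\epsilon$ whenever $w_n\Rightarrow\alpha$.
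\item If $G$ is an FSG and $P_G$ is positive on all prefixes of $S$, then there is a finite-state source $\gamma$ such that $P_G(xy)\le\kappa_\gamma\gamma(y)$ whenever $xy\prefix S$ and $x$ is sufficiently long.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lm:dim}
Let $\beta$ be a finite-state source, and let $S\in X_\beta$.
\begin{enumerate}[(a)]
\item If $\alpha$ is admissible for $\beta$ and $S$ is $\alpha$-normal, then
\[
\dimfs^\beta(S)=\frac{\CH(\alpha)}{\limsup_{w\to S}\I_\beta(w)/|w|},\qquad
\Dimfs^\beta(S)=\frac{\CH(\alpha)}{\liminf_{w\to S}\I_\beta(w)/|w|}.
\]
\item If $S$ is not $\beta$-normal, then $\dimfs^\beta(S)<1$.
\end{enumerate}
\end{lemma}

\section{Tracks and averaged divergence}\label{se:3}

This section defines $\D^*$ and proves \eqref{eq:markov}. Fix a finite-state source $\beta$.

For a nonempty string $z\in L_\beta$, call $v$ a $z$-{\it link} if $zvz\in L_\beta$. If $xzy$ is a $z$-link, then so are $x$ and $y$. By irreducibility, paths labeled $z$, $w$, and $z$ can be joined by paths of length less than $|Q|$. This gives the following fact.

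\begin{observation}\label{ob:ext}
Every $w\in L_\beta$ is a substring of a $z$-link of length at most $|w|+2|Q|$.
\end{observation}

For a suitable $z$, each link permutes a fixed set of tracks and has a cost on each of them. Permutations act on the right.

\begin{lemma}[track lemma]\label{lm:track}
There exist a nonempty string $z\in L_\beta$, states $q_1,\dots,q_r$ that can emit $z$, and a constant $K$ with the following properties. For each $z$-link $v$ there is a permutation $\sigma_v$ of $\{1,\dots,r\}$ such that $M_{zvz}(q_i,q_j)>0$ if and only if $j=i\sigma_v$. If we put
\[
t_i(v)=\log\frac1{M_{zvz}(q_i,q_{i\sigma_v})},\qquad \nu_i(w)=\frac{\beta_{q_i}(zw)}{\beta_{q_i}(z)},
\]
then the following hold.
\begin{enumerate}[(a)]
\item The permutations $\sigma_v$ form a transitive group $\Gamma$, and $0\le t_i(v)\le K(|v|+1)$.
\item If $x$ and $y$ are $z$-links, then so is $xzy$. Moreover, $\sigma_{xzy}=\sigma_x\sigma_y$ and
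\[|t_i(xzy)-t_i(x)-t_{i\sigma_x}(y)|\le K.\]
\item $|\I_\beta(zvz)-\min_i t_i(v)|\le K$ for all $z$-links $v$.
\item $\nu_i(vz)\asymp2^{-t_i(v)}$ for all $z$-links $v$, and $\nu_i(vz)=0$ for all other strings $v$.
\item $\beta_p(xzy)\asymp\sum_i M_{xz}(p,q_i)\nu_i(y)$ for all $p\in Q$ and $x,y\in\Sigma^*$.
\end{enumerate}
\end{lemma}

We fix these objects, and ``link'' now means $z$-link. The indices $1,\dots,r$ are the {\it tracks}. Each $\nu_i$ is a convex combination of the measures $\beta_p$, so $\nu_i\le\kappa_\beta\beta$. The {\it mean cost} of a link $v$ is
\[J(v)=\frac1r\sum_{i=1}^r t_i(v).\]

Transitivity lets us equalize the costs of the tracks. Write $\Gamma=\{g_1,\dots,g_m\}$, and let $g_{m+1}$ be the identity. For each element of $\Gamma$, fix a link that induces it, and call these links {\it connectors}. Given links $v_1,\dots,v_m$, define
\[W(v_1,\dots,v_m)=c_0\,z\,v_1\,z\,c_1\,z\,v_2\cdots z\,v_m\,z\,c_m,\]
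where $c_0$ is the connector for $g_1$ and, for $j\ge1$, $c_j$ is the connector for $(g_j\sigma_{v_j})^{-1}g_{j+1}$. This link induces the identity, and the part of it preceding $zv_j$ induces $g_j$. Hence
\begin{equation}\label{eq:W}
t_i(W(v_1,\dots,v_m))=\sum_{j=1}^m t_{ig_j}(v_j)+O(1).
\end{equation}
As $j$ varies, $ig_j$ visits each track $m/r$ times. Writing $W(v)=W(v,\dots,v)$, we therefore have
\begin{equation}\label{eq:bal}
t_i(W(v))=mJ(v)+O(1)\quad\text{for every }i.
\end{equation}

Unlike the minimum cost, the mean cost is additive up to a bounded error. The next lemma says that the growth rate of such a function is determined by frequencies.

\begin{lemma}[averaging lemma]\label{lm:avg}
Let $\alpha$ be admissible for $\beta$, and let $u\in L_\beta$ be nonempty. Suppose that a function $f$ on the $u$-links and a constant $K$ satisfy
\[0\le f(v)\le K(|v|+1),\qquad |f(xuy)-f(x)-f(y)|\le K\]
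for all $u$-links $v$ and $xuy$. Then there is a number $\bar f$ such that $f(v_n)/|v_n|\to\bar f$ for every sequence of $u$-links $v_n\Rightarrow\alpha$.
\end{lemma}

By parts (a) and (b) of the track lemma, this applies with $u=z$ and $f=J$.

\begin{definition}
Let $\alpha$ be admissible for $\beta$, and let $\CC^*(\alpha,\beta)$ be the common limit of $J(v_n)/|v_n|$ over all sequences of links $v_n\Rightarrow\alpha$. The {\it averaged divergence} of $\alpha$ from $\beta$ is
\[\D^*(\alpha||\beta)=\CC^*(\alpha,\beta)-\CH(\alpha).\]
\end{definition}

Theorem \ref{th:main1} will show that this number depends only on the two measures.

Suppose that $w_n\in L_\beta$ and $w_n\Rightarrow\alpha$. Observation \ref{ob:ext} extends these strings to links $v_n\Rightarrow\alpha$, and $\I_\beta(w_n)\le\I_\beta(zv_nz)\le J(v_n)+K$. Together with Lemma \ref{lm:lower}, this gives
\begin{equation}\label{eq:sand}
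\CC(\alpha,\beta)\le\liminf_{n\to\infty}\frac{\I_\beta(w_n)}{|w_n|}\le\limsup_{n\to\infty}\frac{\I_\beta(w_n)}{|w_n|}\le\CC^*(\alpha,\beta).
\end{equation}

For positive measures, $\D^*$ can be described without tracks.

\begin{lemma}\label{lm:concat}
Let $\beta$ be positive, and let $\alpha$ be admissible for $\beta$. If there is a $c>0$ such that $\alpha(xy)\ge c\,\alpha(x)\alpha(y)$ for all $x,y$, then $\CC^*(\alpha,\beta)=\CC(\alpha,\beta)$.
\end{lemma}

\begin{proposition}\label{pr:markov}
Let $\beta$ be positive, and let $\alpha$ be admissible for $\beta$. Let $\alpha_l$ be the stationary Markov measure of order $l$ that agrees with $\alpha$ on strings of length $l+1$. Then $\D(\alpha_l||\beta)\to\D^*(\alpha||\beta)$.
\end{proposition}

\begin{proof}
Each $\alpha_l$ is positive and ergodic, and $\CH(\alpha_l)$ decreases to $\CH(\alpha)$. Hence $\alpha_l$ is admissible. Write $\alpha_l(xy)/\alpha_l(x)$ and $\alpha_l(y)$ as products of conditional probabilities. They differ only in their first $l$ factors, and these factors are bounded away from $0$. Lemma \ref{lm:concat} thus gives $\CC(\alpha_l,\beta)=\CC^*(\alpha_l,\beta)$.

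Every string is a link, since $\beta$ is positive. Choose a prefix $w_l$ of an $\alpha_l$-normal sequence so long that $|w_l|\ge l$, that $J(w_l)/|w_l|$ is within $1/l$ of $\CC^*(\alpha_l,\beta)$, and that each nonempty string $x$ of length at most $l$ has frequency within $1/l$ of $\alpha_l(x)=\alpha(x)$. Then $w_l\Rightarrow\alpha$, so $\CC^*(\alpha_l,\beta)\to\CC^*(\alpha,\beta)$. Now subtract the entropy rates.
\end{proof}

\section{Divergence interval for normality and finite-state dimensions}\label{se:4}

This section shows that \eqref{eq:sand} is the only constraint that normality places on the growth rate of self-information.

\begin{theorem}[divergence interval theorem]\label{th:main1}
Let $\beta$ be a finite-state source, and let $\alpha$ be admissible for $\beta$. There is an $\alpha$-normal sequence $R\in X_\beta$ with $\dimfs^\beta(R)=s$ and $\Dimfs^\beta(R)=s'$ if and only if
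\[
\frac{\CH(\alpha)}{\CH(\alpha)+\D^*(\alpha||\beta)}\le s\le s'\le\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha||\beta)}.
\]
\end{theorem}

\begin{proof}
Write $\CC=\CC(\alpha,\beta)$ and $\CC^*=\CC^*(\alpha,\beta)$. The inequalities are necessary by \eqref{eq:sand} and Lemma \ref{lm:dim}(a). For the converse, by the same lemma, it suffices to construct an $\alpha$-normal $R\in X_\beta$ along which $\I_\beta(w)/|w|$ has any prescribed lower and upper limits in $[\CC,\CC^*]$.

We first construct two kinds of blocks. Since $\alpha(z)>0$, there is an $\alpha$-normal sequence $T\in X_\beta$ that begins with $z$ and satisfies \eqref{eq:king}. It has prefixes $zv_nz$ with $|v_n|\to\infty$. The links $v_n$ satisfy $v_n\Rightarrow\alpha$ and
\[\frac{\min_i t_i(v_n)}{|v_n|}\to\CC,\qquad \frac{J(v_n)}{|v_n|}\to\CC^*.\]
Let $a_n=c\,z\,v_n\,z\,c'$, where the connector $c$ sends track $1$ to a cheapest track of $v_n$ and the connector $c'$ makes $\sigma_{a_n}$ the identity. Let $b_n=W(v_n)$. Then $a_n\Rightarrow\alpha$ and $b_n\Rightarrow\alpha$, and both links induce the identity. By the track lemma and \eqref{eq:bal}, for every $i$,
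\begin{equation}\label{eq:blocks}
\frac{t_1(a_n)}{|a_n|}\to\CC,\qquad \liminf_{n\to\infty}\frac{t_i(a_n)}{|a_n|}\ge\CC,\qquad \frac{t_i(b_n)}{|b_n|}\to\CC^*.
\end{equation}

Let $n(j)\to\infty$ so slowly that $|a_{n(j)}|+|b_{n(j)}|=o(j)$. Consider any sequence
\[R=z\,x_1\,z\,x_2\,z\cdots,\qquad x_j\in\{a_{n(j)},b_{n(j)}\},\]
and put $y_j=x_1z\cdots zx_j$. Each $y_j$ is a link, so $R\in X_\beta$. We have $x_j\Rightarrow\alpha$, $j=o(|y_j|)$, and $|y_{j+1}|/|y_j|\to1$. Thus the separators, the block boundaries, and a final incomplete block have no effect on limiting frequencies, and $R$ is $\alpha$-normal.

Let $\theta_j$ be the fraction of $|x_1|+\dots+|x_j|$ contributed by $a$-blocks. Every block induces the identity, so
\[t_i(y_j)=t_i(x_1)+\dots+t_i(x_j)+O(j).\]
By \eqref{eq:blocks}, every track has cost at least $(\theta_j\CC+(1-\theta_j)\CC^*-o(1))|y_j|$, and track $1$ attains this bound up to $o(|y_j|)$. Part (c) of the track lemma now gives
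\begin{equation}\label{eq:theta}
\frac{\I_\beta(zy_jz)}{|zy_jz|}=\theta_j\CC+(1-\theta_j)\CC^*+o(1).
\end{equation}
Since $\I_\beta$ is nondecreasing along $R$ and $|y_{j+1}|/|y_j|\to1$, the prefixes $zy_jz$ determine the lower and upper limits of $\I_\beta(w)/|w|$.

Finally, let $0\le\theta^-\le\theta^+\le1$, and choose the blocks in rounds. In round $h$, append one or more $a$-blocks, stopping as soon as $\theta_j\ge\theta^+-1/h$. Then append one or more $b$-blocks, stopping as soon as $\theta_j\le\theta^-+1/h$. Every round ends, and $\theta_{j+1}-\theta_j\to0$. Hence $\liminf_j\theta_j=\theta^-$ and $\limsup_j\theta_j=\theta^+$. By \eqref{eq:theta}, all the required pairs of limits occur.
\end{proof}

If $\alpha$ and $\beta$ are positive product measures, then $r=1$ and $\D^*=\D$, and the theorem reduces to \eqref{eq:div}. With two states the interval can be nearly all of $[0,1]$.

\begin{example}\label{ex:xor}
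Let $0<\rho<1/2$. Generate independent hidden bits, each equal to $1$ with probability $\rho$, and emit the sums of consecutive bits modulo $2$. This source $\beta$ is a standard example of a non-Gibbs hidden Markov measure (see \cite{LMV}). It is positive, and its matrices are
\[
M_0=\begin{pmatrix}1-\rho&0\\0&\rho\end{pmatrix},\qquad
M_1=\begin{pmatrix}0&\rho\\1-\rho&0\end{pmatrix}.
\]
The output determines the hidden bits up to complementation, so $\CH(\beta)$ is the binary entropy $h(\rho)$. We may take $z=0$, with the two states as tracks. Then
\[J(v)=\frac12\log\frac1{|\det M_{0v0}|}=\frac{|v|+2}{2}\log\frac1{\rho(1-\rho)}.\]
Hence each of the two finite-state $\beta$-dimensions, taken over all $\beta$-normal sequences, ranges over exactly the interval
\[\left[\frac{2h(\rho)}{\log\frac1{\rho(1-\rho)}},\;1\right].\]
The left endpoint tends to $0$ with $\rho$.
\end{example}

\section{Normality and finite-state martingales}\label{se:5}

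This section determines the sources for which the Schnorr-Stimm theorem holds. The argument rests on a dichotomy for the track measures $\nu_i$, given by the next two lemmas.

\begin{lemma}[rigidity lemma]\label{lm:rigid}
If $\nu_i$ and $\nu_j$ are not mutually singular, then $\nu_i(w)\asymp\nu_j(w)$ for all $w\in\Sigma^*$.
\end{lemma}

\begin{lemma}[gap lemma]\label{lm:gap}
If $\CH(\beta)>0$ and some $\nu_i$ and $\nu_j$ are mutually singular, then $\D^*(\beta||\beta)>0$.
\end{lemma}

\begin{theorem}[Schnorr-Stimm criterion for finite-state sources]\label{th:main2}
If $\beta$ is a finite-state source with $\CH(\beta)>0$, then the following conditions are equivalent.
\begin{enumerate}[(1)]
\item A sequence $S\in X_\beta$ is $\beta$-normal if and only if no finite-state $\beta$-martingale succeeds on $S$.
\item A sequence $S\in X_\beta$ is $\beta$-normal if and only if $\dimfs^\beta(S)=1$.
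\item The divergence formula \eqref{eq:div} holds for every $\alpha$ admissible for $\beta$ and every $\alpha$-normal $R\in X_\beta$.
\item $\beta$ has a decoupling string.
\item There is a string $x\in L_\beta$ such that no two states that can emit $x$ are distinguishable.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the auxiliary condition
\begin{enumerate}
\item[(6)] $\nu_i(w)\asymp\nu_1(w)$ for all $i$ and $w$.
\end{enumerate}
Since $d^{(1)}_{G,\beta}\ge d^{(s)}_{G,\beta}$ for $s\le1$, some finite-state $\beta$-martingale succeeds on each $S$ with $\dimfs^\beta(S)<1$. By Lemma \ref{lm:dim}(b), the ``if'' parts of (1) and (2) therefore always hold.

$(1)\Rightarrow(2)$. Let $S\in X_\beta$ be $\beta$-normal. Then $\dimfs^\beta(S)\ge1$ by (1) and the remark just made, and $\dimfs^\beta(S)\le1$ by Theorem \ref{th:main1}.

$(2)\Rightarrow(6)$. Theorem \ref{th:main1} with $\alpha=\beta$ gives $\D^*(\beta||\beta)=0$. By the gap lemma, no two track measures are mutually singular. The rigidity lemma gives (6).

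$(6)\Rightarrow(4)$. By part (e) of the track lemma, $\beta(xzy)\asymp A(x)\nu_1(y)$, where $A(x)=\sum_{p,i}\pi(p)M_{xz}(p,q_i)$. Taking $y=\lambda$ gives $\beta(xz)\asymp A(x)$, and taking $x=\lambda$ gives $\beta(zy)\asymp\nu_1(y)$. Hence $z$ is a decoupling string.

$(4)\Rightarrow(3)$. Let $u$ be a decoupling string, and let $\alpha$ be admissible. By \eqref{eq:dec}, the function $f(v)=\I_\beta(uvu)$ satisfies the hypothesis of the averaging lemma. Evaluating it along an $\alpha$-normal sequence in $X_\beta$ that begins with $u$ and satisfies \eqref{eq:king}, we find that $\bar f=\CC(\alpha,\beta)$. Now let $R\in X_\beta$ be any $\alpha$-normal sequence. Extending its prefixes to $u$-links by Observation \ref{ob:ext} gives $\limsup_{w\to R}\I_\beta(w)/|w|\le\bar f$. Together with Lemma \ref{lm:lower}(a), this yields
\begin{equation}\label{eq:conv}
\lim_{w\to R}\frac{\I_\beta(w)}{|w|}=\CC(\alpha,\beta),
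\end{equation}
and (3) follows by Lemma \ref{lm:dim}(a).

$(3)\Rightarrow(2)$. Take $\alpha=\beta$.

$(4)\Rightarrow(1)$. Let $u$ be a decoupling string, let $S\in X_\beta$ be $\beta$-normal, and let $G$ be an FSG. We may assume that $P_G$ is positive along $S$. Take $\gamma$ from Lemma \ref{lm:gambler}(b). If $\gamma\ne\beta$ as measures, then Lemma \ref{lm:lower} and \eqref{eq:conv} give
\[
\liminf_{w\to S}\frac{\ell_G(w)}{|w|}\ge\CC(\beta,\gamma)>\CH(\beta)=\lim_{w\to S}\frac{\I_\beta(w)}{|w|},
\]
so $d^{(1)}_{G,\beta}$ tends to $0$ along $S$. If $\gamma=\beta$, fix a sufficiently long $x$ with $xu\prefix S$. For all $xuy\prefix S$, \eqref{eq:dec} gives
\[
d^{(1)}_{G,\beta}(xuy)\le\frac{\kappa_\gamma\,\beta(uy)}{\beta(xuy)}\le\frac{\kappa_\gamma K}{\beta(xu)}.
\]
In neither case does the martingale succeed.

$(6)\Rightarrow(5)$. If $p$ can emit $z$, then part (e) of the track lemma gives $\beta_p(zy)\asymp\nu_1(y)$. Hence no two such states are distinguishable.

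$(5)\Rightarrow(6)$. Extend the string $x$ in (5) to a link $cxc'$. For each $i$, some path from $q_i$ is labeled $zcxc'z$. Let $p_i$ be its state after $zc$. Then $p_i$ can emit $x$, and there is an $\epsilon>0$ such that $\nu_i(cy)\ge\epsilon\beta_{p_i}(y)$ for all $y$. If $\nu_i$ and $\nu_j$ were mutually singular, then $\beta_{p_i}$ and $\beta_{p_j}$ would be too, contrary to (5). The rigidity lemma gives (6).
\end{proof}

When these conditions fail, $\D^*(\beta||\beta)>0$, so Theorem \ref{th:main1} provides a $\beta$-normal $R\in X_\beta$ with $\Dimfs^\beta(R)<1$. Since $d^{(1)}_{G,\beta}=2^{(1-s)\I_\beta}d^{(s)}_{G,\beta}$, some finite-state $\beta$-martingale then exceeds $2^{\delta|w|}$, for a fixed $\delta>0$, on all sufficiently long prefixes $w$ of $R$.

\section{Complexity of the criterion}\label{se:6}

This section shows that condition (5) of Theorem \ref{th:main2} is decidable and determines its complexity. We use two known results. Chen and Kiefer \cite{CK} proved that distinguishability of two states of a hidden Markov model with rational probabilities is decidable in polynomial time. Kao, Rampersad, and Shallit \cite{KRS} proved that it is PSPACE-complete to decide whether a finite family of square zero-one matrices is {\it mortal}, that is, whether some product of its members is the zero matrix. Mortality is used for other hardness results on hidden Markov models in \cite{DK}.

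\begin{theorem}\label{th:main3}
Given the alphabet and the matrices of a finite-state source, with rational entries written in binary, it is PSPACE-complete to decide whether condition (5) of Theorem \ref{th:main2} holds. The problem remains PSPACE-hard for sources of positive entropy rate.
\end{theorem}

\begin{proof}
For membership, first compute the distinguishable pairs. Then guess $x$ from right to left, storing only the set of states that can emit the part guessed so far. Accept if this set is nonempty and contains no distinguishable pair. This procedure uses nondeterministic polynomial space, so the problem is in PSPACE by Savitch's theorem.

For hardness, let $(A_a)_{a\in\Delta}$ be zero-one matrices indexed by a nonempty set $P$, and regard them as a labeled graph on $P$. Adding the identity matrix does not affect mortality, so we may assume that every vertex has an outgoing edge. We define a source with one new state $o$ and one new symbol $\sharp$.

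In state $o$, with probability $1/3$, the source emits $\sharp$ and moves to a uniformly chosen state of $P$. Otherwise it emits a uniformly chosen symbol of $\Delta$ and stays at $o$. In a state of $P$, with probability $2/3$, it emits $\sharp$ and moves to $o$. Otherwise it follows a uniformly chosen outgoing edge and emits its label. This source is irreducible and can be constructed in polynomial time.

After each step the state is in $P$ with probability $1/3$, independently of the past, and $\sharp$ is emitted exactly when the source passes between $o$ and $P$. The pattern of symbols $\sharp$ is therefore the process of Example \ref{ex:xor} with $\rho=1/3$, so the entropy rate is positive. Also, the times at which an odd number of symbols $\sharp$ have been emitted almost surely have density $1/3$ if the source starts at $o$, and density $2/3$ if it starts in $P$. Thus $o$ is distinguishable from every state of $P$.

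If $A_x=0$ for some $x\in\Delta^*$, then $o$ is the only state that can emit $x$, and (5) holds. If the family is not mortal, then every string in $\Delta^*$ labels a path in $P$. Every string $x_0\sharp x_1\sharp\cdots\sharp x_n$, with $x_j\in\Delta^*$, can then be emitted both by $o$ and by some state of $P$, and (5) fails.
\end{proof}

\newpage\appendix
\section{Appendix -- Proofs of the Lemmas}

\begin{proof}[{\bf Proof of Lemma \ref{lm:lower}}]
Let $E_l=\sum_{|v|=l}\alpha(v)\I_\beta(v)$ and $b=\log\kappa_\beta$. By \eqref{eq:sub} and stationarity, $E_l-b$ is superadditive. Hence
\begin{equation}\label{eq:fekete}
\CC(\alpha,\beta)=\sup_l\frac{E_l-b}{l}.
\end{equation}

(a) Cut $w_n$ into blocks of length $l$ at each of the $l$ possible offsets, discarding incomplete blocks. Applying \eqref{eq:sub} and averaging over the offsets gives
\[\I_\beta(w_n)\ge\frac1l\sum_{|v|=l}\#(v,w_n)(\I_\beta(v)-b),\]
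where strings $v$ that do not occur are omitted. The lower limit of $\I_\beta(w_n)/|w_n|$ is thus at least $(E_l-b)/l$ for every $l$.

(b) The numbers $D_l=\sum_{|v|=l}\alpha(v)\log(\alpha(v)/\beta(v))$ are nonnegative, and $D_l/l\to\D(\alpha||\beta)$. So $\D(\alpha||\beta)\ge0$, with equality if $\alpha=\beta$.

Conversely, suppose that $\D(\alpha||\beta)=0$. By \eqref{eq:fekete}, $E_l\le l\CH(\alpha)+b$. The entropy of $\alpha$ on $\Sigma^l$ is at least $l\CH(\alpha)$, so $D_l\le b$ for all $l$. The log-sum inequality then gives $\alpha(A)\log(1/\beta(A))\le b+1$ for every finite union $A$ of cylinders. Approximating Borel sets by such unions shows that $\alpha$ is absolutely continuous with respect to $\beta$. Since $\alpha$ is stationary and $\beta$ is ergodic, $\alpha=\beta$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lm:gambler}}]
(a) Choose $l$ so that the conditional entropy under $\alpha$ of a symbol, given the preceding $l$ symbols, is less than $\CH(\alpha)+\epsilon/2$. Let $G$ remember the last $l$ symbols and bet positive rational approximations of the conditional probabilities. On contexts of probability $0$, and on the first $l$ symbols, let it bet uniformly. Up to a bounded term, $\ell_G(w)$ is a fixed linear combination of the counts $\#(v,w)$ with $|v|=l+1$. So $\ell_G(w_n)/|w_n|$ converges to the expected loss per symbol. This is at most $\CH(\alpha)+\epsilon$ if the approximations are close enough.

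(b) The transitions that $G$ uses infinitely often on $S$ form a strongly connected labeled graph, and each carries a positive bet. At each state of this graph, rescale these bets so that they sum to $1$. No bet decreases, and the result is a finite-state source $\gamma$. Suppose that $x$ is so long that only these transitions are used after $x$, and let $p$ be the state reached on $x$. Then $P_G(xy)\le\gamma_p(y)\le\kappa_\gamma\gamma(y)$ whenever $xy\prefix S$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lm:dim}}]
(a) Let $A^-$ and $A^+$ be the lower and upper limits of $\I_\beta(w)/|w|$ along $S$. Both are finite, and both are positive by Lemma \ref{lm:lower}. Every tail of $S$ is $\alpha$-normal, so Lemmas \ref{lm:gambler}(b) and \ref{lm:lower} give
\[\liminf_{w\to S}\frac{\ell_G(w)}{|w|}\ge\CH(\alpha)\]
for every FSG $G$. (This is trivial if $P_G$ vanishes on a prefix of $S$.) Recall that $\log d^{(s)}_{G,\beta}=s\I_\beta-\ell_G$. Success is therefore impossible if $sA^+<\CH(\alpha)$, and strong success is impossible if $sA^-<\CH(\alpha)$. By Lemma \ref{lm:gambler}(a), success is achieved if $sA^+>\CH(\alpha)$, and strong success is achieved if $sA^->\CH(\alpha)$.

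(b) By compactness, some prefixes $w_n$ of $S$ satisfy $w_n\Rightarrow\alpha$ for a stationary measure $\alpha\ne\beta$. By Lemma \ref{lm:lower}(b), there are $s\in(0,1)$ and $\epsilon>0$ with $s\,\CC(\alpha,\beta)>\CH(\alpha)+\epsilon$. For the gambler of Lemma \ref{lm:gambler}(a), Lemma \ref{lm:lower}(a) gives $d^{(s)}_{G,\beta}(w_n)\to\infty$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lm:track}}]
Let $[w]$ be the relation $\{(p,q)\mid M_w(p,q)>0\}$. Then $[xy]=[x][y]$ under composition, so the relations $[w]$ with $w\ne\lambda$ form a finite semigroup. Every element of a finite semigroup has an idempotent power. Applying this to the label of a cycle shows that there is a nonempty idempotent.

Idempotents are partially ordered by putting $f\le e$ when $f=efe$. Choose a minimal nonempty idempotent $e$, and choose $z\ne\lambda$ with $[z]=e$. The set
\[\mathcal T=\{[zvz]\mid v\in\Sigma^*\}\]
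is a finite monoid with identity $e$.

The relation $e$ is transitive. On the states $q$ with $(q,q)\in e$, mutual $e$-relatedness is an equivalence relation. Let $q_1,\dots,q_r$ represent its classes. If $(p,q)\in e$, then $(p,q)\in e^{|Q|+2}$, and an $e$-path of this length repeats an interior state. It follows that
\begin{equation}\label{eq:factor}
(p,q)\in e\iff (p,q_i)\in e\text{ and }(q_i,q)\in e\text{ for some }i.
\end{equation}
For $f\in\mathcal T$, let $\hat f=\{(i,j)\mid(q_i,q_j)\in f\}$. Since $f=efe$ and $ff'=fef'$, \eqref{eq:factor} shows that $\hat f$ is nonempty whenever $f$ is, and that $\widehat{ff'}=\hat f\,\widehat{f'}$. By irreducibility, for all $i,j$ there is an $h_{ij}\in\mathcal T$ containing $(q_i,q_j)$.

We claim that every nonempty $f\in\mathcal T$ has a positive power equal to $e$. Choose $(q_i,q_j)\in f$. Then $fh_{ji}$ contains $(q_i,q_i)$, so its idempotent power is nonempty. By minimality this power is $e$. Thus $f$ has a right inverse in the finite monoid $\mathcal T$. It is therefore a unit, which proves the claim.

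Next, $\hat e$ is the identity relation. Indeed, suppose that $(q_i,q_j)\in e$. Then $h_{ji}=eh_{ji}$ contains $(q_i,q_i)$ as well as $(q_j,q_i)$. So every positive power of $h_{ji}$, including $e$, contains $(q_j,q_i)$. Hence $q_i$ and $q_j$ are equivalent, and $i=j$.

If $v$ is a $z$-link, it follows that some positive power of $\widehat{[zvz]}$ is the identity relation. Thus $\widehat{[zvz]}$ is a permutation $\sigma_v$. The relation $[z(xzy)z]$ equals $[zxz][zyz]$, so links are closed under $(x,y)\mapsto xzy$ and $\sigma_{xzy}=\sigma_x\sigma_y$. The permutations $\sigma_v$ therefore form a group, and the elements $h_{ij}$ show that it is transitive. A positive entry of $M_w$ lies between $\epsilon^{|w|}$ and $1$, where $\epsilon$ is the least positive entry of the matrices $M_a$. This proves (a).

Define matrices $U(p,i)=M_z(p,q_i)$ and $V(i,q)=M_z(q_i,q)$. By \eqref{eq:factor}, the fixed matrices $M_z$ and $UV$ have the same zero entries, so $M_z\asymp UV$. The matrix $N(v)=VM_vU$ has entries $M_{zvz}(q_i,q_j)$, and
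\[N(xzy)=VM_xM_zM_yU\asymp VM_xU\,VM_yU=N(x)N(y).\]
Taking logarithms of the positive entries completes (b).

Similarly, $M_{xzy}\asymp(M_xU)(VM_y)$. Summing row $p$ gives
\[\beta_p(xzy)\asymp\sum_iM_{xz}(p,q_i)\,\beta_{q_i}(zy),\]
which is (e). Taking $p=q_i$, $x=zv$, and $y=\lambda$ in (e) gives (d). Finally, take $x=\lambda$ and $y=vz$ in (e), and average over $p$ with weights $\pi(p)$. Since $M_z(q_i,q_i)>0$ for every $i$, we obtain $\beta(zvz)\asymp\sum_i2^{-t_i(v)}$. This gives (c).
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lm:avg}}]
Fix $l>|u|$. Since $\alpha$ is ergodic with positive entropy rate, it has no atoms. So $X_\alpha$ contains a nonperiodic sequence that begins with $u$. Let $y$ be a prefix of this sequence, of length at least $l$, with no period less than $l$. Distinct occurrences of $y$ in any string then start at least $l$ positions apart.

Call a string $h$ a {\it return string} if $hy\in L_\beta$, and $hy$ begins with $y$ and contains exactly two occurrences of $y$. Each return string has the form $ux$, where $x$ is a $u$-link. Kac's return-time formula says that $\sum_h|h|\,\alpha(hy)=1$. Choose a finite set $F$ of return strings with $\sum_{h\in F}|h|\,\alpha(hy)>1-1/l$, and put
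\[A_l=\sum_{ux\in F}\alpha(uxy)f(x).\]

Let $v_n\Rightarrow\alpha$ be $u$-links. Cut $v_n$ at the copy of $u$ that begins each occurrence of $y$, obtaining
\[v_n=x_0\,u\,x_1\,u\cdots u\,x_p,\qquad p\le|v_n|/l+1.\]
All the $x_j$ are $u$-links, and $|f(v_n)-\sum_jf(x_j)|\le Kp$.

For $0<j<p$, the string $ux_j$ is a return string. Each return string $h$ appears in this way exactly $\#(hy,v_n)$ times. These pieces, for $h\in F$, thus contribute $(A_l+o(1))|v_n|$ to $\sum_jf(x_j)$. For large $n$ they cover at least $(1-1/l)|v_n|$ positions, so the remaining pieces contribute at most $K(|v_n|/l+1)$. Hence
\[\limsup_{n\to\infty}\left|\frac{f(v_n)}{|v_n|}-A_l\right|\le\frac{2K}{l}.\]
The number $A_l$ does not depend on the links $v_n$, and $l$ is arbitrarily large. The lemma follows, with $\bar f=\lim_lA_l$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lm:concat}}]
Write $\CC=\CC(\alpha,\beta)$ and $\CC^*=\CC^*(\alpha,\beta)$, and fix $\epsilon>0$. Every string is a link, and $J(w)/|w|\to\CC^*$ along $\alpha$-almost every sequence. So, for large $n$, the strings $v\in\Sigma^n$ with $J(v)\ge(\CC^*-\epsilon)n$ have total $\alpha$-measure at least $1/2$.

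Classify these strings by $\sigma_v$ and by the $r$ integers $\lfloor t_i(v)/(\epsilon n)\rfloor$. The number of classes is bounded independently of $n$. Hence there are classes $F_n$ whose measures are bounded away from $0$.

Consider the strings $w=zW(v_1,\dots,v_m)z$ with $v_1,\dots,v_m\in F_n$. They all use the same connectors, so they are distinct and have a common length $mn+O(1)$. By the hypothesis on $\alpha$, their total measure is bounded away from $0$. By \eqref{eq:W} and part (c) of the track lemma, each satisfies
\begin{align*}
\I_\beta(w)&\ge\min_i\sum_{j=1}^m\bigl(t_{ig_j}(v_1)-\epsilon n\bigr)-O(1)\\
&=mJ(v_1)-m\epsilon n-O(1)\\
&\ge(\CC^*-2\epsilon)mn-O(1).
\end{align*}
But $\I_\beta(w)/|w|$ converges to $\CC$ in probability, by \eqref{eq:king}. So $\CC\ge\CC^*-2\epsilon$. Letting $\epsilon\to0$ and using \eqref{eq:sand} completes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lm:rigid}}]
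Along $\nu_i$-almost every sequence, $\nu_j(w)/\nu_i(w)$ converges to the density of the absolutely continuous part of $\nu_j$. By hypothesis this limit is positive and finite on a set of positive $\nu_i$-measure. Since $\nu_i\le\kappa_\beta\beta$, we can choose a $\beta$-normal sequence $S$ along which both measures are positive and their ratio is bounded away from $0$ and $\infty$.

Put $\Delta=t_i-t_j$. By part (d) of the track lemma, there is a constant $K'$ such that, whenever $xz\prefix S$, the string $x$ is a link and $|\Delta(x)|\le K'$.

Let $v$ be any link. Since $zW(v)z\in L_\beta$ and $S$ is $\beta$-normal, $S$ has a prefix $x'zW(v)z$. The $m$ copies of $zv$ in the construction of $W(v)$ are preceded in $S$ by links that induce the permutations $\sigma_{x'}g_1,\dots,\sigma_{x'}g_m$. One of these is the identity. Thus $S$ has a prefix $xzvz$ in which $\sigma_x$ is the identity. Part (b) of the track lemma gives
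\[|\Delta(v)|\le|\Delta(xzv)|+|\Delta(x)|+2K\le2K'+2K.\]
This bound does not depend on $v$. By part (d), $\nu_i(vz)\asymp\nu_j(vz)$ for all strings $v$.

Finally, let $w$ be any string. Under $\beta$, and hence under $\nu_i$ and $\nu_j$, almost every sequence contains $z$ infinitely often. Up to a null set, the cylinder of $w$ is therefore the disjoint union of the cylinders of the prefix-minimal strings of the form $wvz$. Summing over these strings gives $\nu_i(w)\asymp\nu_j(w)$.
\end{proof}

Distinguishable hidden Markov models can be told apart with exponentially small error \cite{KS}. The next proof begins by deriving the form of this fact that we need.

\begin{proof}[{\bf Proof of Lemma \ref{lm:gap}}]
Let $\nu_i$ and $\nu_j$ be mutually singular. Let $\Pi$ be the set of pairs $(p,p')$ such that $M_{zx}(q_i,p)>0$ and $M_{zx}(q_j,p')>0$ for a common string $x$. For such a pair, $\beta_p(y)=O(\nu_i(xy))$ and $\beta_{p'}(y)=O(\nu_j(xy))$ uniformly in $y$. So $p$ and $p'$ are distinguishable. Put
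\[h_n=\max_{(p,p')\in\Pi}\ \sum_{|w|=n}\sqrt{\beta_p(w)\beta_{p'}(w)}\le1.\]
For a distinguishable pair and any $\epsilon>0$, some finite union $A$ of cylinders has $\beta_p(A)<\epsilon$ and $\beta_{p'}(A)>1-\epsilon$. By the Cauchy-Schwarz inequality, the above sum is at most $2\sqrt\epsilon$ for all large $n$. Thus $h_n\to0$.

For $(p,p')\in\Pi$ we have $\beta_p(xy)=\sum_qM_x(p,q)\beta_q(y)$ and $M_x(p,q)\le\beta_p(x)$, and likewise for $p'$. Also, $M_x(p,q)M_x(p',q')>0$ implies $(q,q')\in\Pi$. Hence
\[
\sqrt{\beta_p(xy)\beta_{p'}(xy)}\le\sqrt{\beta_p(x)\beta_{p'}(x)}\sum_{(q,q')\in\Pi}\sqrt{\beta_q(y)\beta_{q'}(y)},
\]
so $h_{n+n'}\le|Q|^2h_nh_{n'}$. Choosing $n'$ with $|Q|^2h_{n'}\le1/2$ shows that $h_n$ decays exponentially.

The measure $\nu_i$ is a convex combination of those $\beta_p$ with $M_z(q_i,p)>0$, and similarly for $\nu_j$. So, for some $\delta>0$,
\[\sum_{|w|=n}\sqrt{\nu_i(w)\nu_j(w)}\le|Q|^2h_n=O(2^{-2\delta n}).\]
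The strings of length $n$ that violate
\begin{equation}\label{eq:hell}
\sqrt{\nu_i(w)\nu_j(w)}\le2^{-\delta|w|}\beta(w)
\end{equation}
therefore have total $\beta$-measure $O(2^{-\delta n})$. By the Borel-Cantelli lemma, \eqref{eq:hell} holds for all long prefixes of $\beta$-almost every sequence, and hence of $\nu_i$-almost every sequence.

Choose such a sequence that is $\beta$-normal and lies in the support of $\nu_i$. Its prefixes of the form $v_nz$ give links $v_n\Rightarrow\beta$. By \eqref{eq:hell} and part (d) of the track lemma,
\[t_i(v_n)+t_j(v_n)\ge2\I_\beta(v_n)+2\delta|v_n|-O(1).\]
By part (c), each of the other $r-2$ tracks has cost at least $\I_\beta(v_n)-K$. Hence
\[J(v_n)\ge\I_\beta(v_n)+\frac{2\delta}{r}|v_n|-O(1).\]
Lemma \ref{lm:lower}(a) now gives $\CC^*(\beta,\beta)\ge\CH(\beta)+2\delta/r$, so $\D^*(\beta||\beta)>0$.
\end{proof}

\end{document}
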